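# Recovering a Sample from its Critical Window Widths

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The critical window widths of a sample are the amounts of smoothing at which its normal kernel density estimate, or a derivative of the estimate, loses a maximum. They do not record where the maxima are. Nevertheless they are shown to determine the empirical distribution of every univariate sample, up to translation and reflection. It is enough to know those lying in any one interval, for the derivatives of all large orders $m$, with error $o(1/m)$. If ties are allowed, error $O(1/m)$ is not enough. A sample of distinct observations is determined, among samples of the same size, by finitely many of its critical widths.

*Keywords:* DENSITY ESTIMATE; MODE; CRITICAL WINDOW WIDTH; MAXIMAL INVARIANT; HEAT EQUATION; CYCLOID

## 1. INTRODUCTION

Silverman (1981) based a test for multimodality on the window width at which a kernel estimate loses a mode, and noted that such widths exist for every derivative of the estimate. Their sampling behaviour has been studied by Mammen *et al.* (1992) and Hall and York (2001), and Huckemann *et al.* (2016) use them as measures of persistence. The present paper asks how much is lost when a sample is replaced by its critical widths. The answer is that only its location and orientation are lost.

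The closest earlier results are the uniqueness theorems of scale-space theory. Yuille and Poggio (1985) recover almost all polynomial signals from the curves traced by their zero-crossings under normal smoothing. Johansen *et al.* (1986) use only the points, in position and scale, at which zeros merge. Allen and Kon (2014) recover exponentially decaying functions from their zero-crossings at a sequence of scales. These results need only one derivative, but they all require the *positions* of the zeros. Here no position is given, and higher derivatives are used instead. No assumption of genericity is made.

The results are stated in Section 2. Section 3 describes the critical widths of high order, and Section 4 uses the description to prove the theorems. An example in Section 5 shows that the accuracy required is the right one.

## 2. THE CRITICAL WINDOW WIDTHS

Suppose that the data take the distinct values $x_1<\dots<x_r$ with relative frequencies $p_1,\dots,p_r$. Writing $\phi_h$ for the $N(0,h^2)$ density, the kernel estimate is

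$$\hat f(t;h)=\sum_l p_l\,\phi_h(t-x_l).\tag{1}$$

For $m\ge0$ the critical window widths of order $m$ are

$$h_{m,k}=\inf\{h:\ \hat f^{(m)}(\cdot\,;h)\text{ has at most }k\text{ maxima}\}.\tag{2}$$

Let $H_m$ be the set of positive finite values of $h_{m,k}$. Silverman (1981) proved that the number of maxima is a non-increasing right continuous function of $h$, so $H_m$ is the set of its jumps. The set is finite: apart from a positive factor, $\hat f^{(m+1)}$ is a sum of $r$ real exponentials with polynomial coefficients of degree $m+1$, and so has fewer than $r(m+2)$ real zeros.

Two samples are called *congruent* if their empirical distributions agree after a map $x\mapsto c\pm x$. Congruent samples clearly have the same critical widths. A tilde will mark quantities belonging to the second sample.

**Theorem 1.** *Let $I$ be a non-empty open interval with compact closure in $(0,\infty)$. Let $M$ be an infinite set of orders $m_1<m_2<\cdots$ with $m_{i+1}-m_i=o(m_i^{1/2})$. For two samples of any sizes, let $\delta_m$ be the greatest distance from a point of $H_m\cap I$ to $\tilde H_m$, or from a point of $\tilde H_m\cap I$ to $H_m$ (zero if there are no such points). If $\delta_m=o(1/m)$ as $m\to\infty$ through $M$, then the samples are congruent.*

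For example, $M$ may be any arithmetic progression.

**Corollary.** *The sequence $(H_0,H_1,\dots)$ is a maximal invariant of the empirical distribution under translations and reflections.*

Thus, for a given sample size, every test that is symmetric in the observations and unaffected by translation and reflection is a function of the critical widths.

**Theorem 2.** *For every sample of $n$ distinct observations there is an $m_0$ such that any sample of size $n$ with the same sets $H_0,\dots,H_{m_0}$ is congruent to it.*

Two lemmas are needed. Put $g=\phi_h^{(m+1)}$ and $w=\hat f^{(m+1)}=\sum p_l\,g(\cdot-x_l)$. A *merger of order $m$* is a pair $(t,h)$ at which $w=w'=0$. The function $g$ is a Hermite polynomial times $\phi_h$. Its zeros are real and simple and lie in $|x|\le2h(m+2)^{1/2}$, and

$$g''+h^{-2}xg'+\Omega^2g=0,\qquad \Omega^2=(m+2)/h^2.\tag{3}$$

In particular all real zeros of $w$ are within $2h(m+2)^{1/2}$ of $[x_1,x_r]$. The first lemma goes back to Sturm; see Angenent (1988).

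**Lemma 1.** *$h_0\in H_m$ if and only if there is a merger $(t_0,h_0)$ of order $m$. Any neighbourhood of a merger contains a merger of the same order for every sufficiently close sample of the same size.*

*Proof.* Simple zeros of $w$ persist under small changes in $h$. Let $t_0$ be a zero of multiplicity $q\ge2$ when $h=h_0$. With $s=h^2$ we have $w_s=\frac12w_{tt}$. Hence $\varepsilon^{-q}w(t_0+\varepsilon\xi)$, evaluated at $s=h_0^2\pm\varepsilon^2$, converges as $\varepsilon\to0$, locally uniformly in complex $\xi$, to a non-zero multiple of $\exp(\pm\frac12\partial_\xi^2)\xi^q$. With the minus sign this is a Hermite polynomial, with $q$ simple real zeros. With the plus sign its zeros are simple and purely imaginary. By Hurwitz's theorem the number of real zeros near $t_0$ falls from $q$ to $0$ or $1$ as $h$ passes $h_0$, and these zeros are simple. The first assertion follows.

Now take a small rectangle about $(t_0,h_0)$ such that $w\ne0$ on the two sides where $t$ is constant, and $w$ has different numbers of zeros, all simple, on the other two. These properties survive a small change in the data, and they force a merger inside. ∎

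**Lemma 2.** *For $h$ in a compact subset of $(0,\infty)$, the positions $t$ of the mergers are bounded uniformly in $m$.*

*Proof.* There are no mergers if $r=1$. Otherwise let $d$ be the least gap between the $x_l$. We may take $m$ so large that $\Omega\ge4/d$. For $x\ge0$ put $b=x/h^2$ and make the Prüfer substitution $g'+i\Omega g=Re^{i\vartheta}$, $R>0$. By (3),

$$R'/R=-b\cos^2\vartheta,\qquad \vartheta'=\Omega+b\sin\vartheta\cos\vartheta .$$

Where $b\le4\Omega$,

$$(\sin\vartheta\cos\vartheta)'\le\Omega(2\cos^2\vartheta-1)+4\Omega|\cos\vartheta|\le\Omega(10\cos^2\vartheta-\tfrac12).$$

Where $b\ge4\Omega$, every zero of $g$ is at least $2h^2\Omega$ to the left of $x$. So $g'/g\le-b+(m+1)/(2h^2\Omega)\le-\Omega$, and $\cos^2\vartheta\ge\frac12$.

The integral of $\cos^2\vartheta$ over $[x,x+d]$ is therefore at least $d/20-1/(10\Omega)\ge d/40$. Thus $R$ is non-increasing and $R(x+d)\le R(x)\exp\{-xd/(40h^2)\}$. For $t>x_r$ it follows that

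$$|w'+i\Omega w|\ge R(t-x_r)\big[p_r-\exp\{-(t-x_r)d/(40h^2)\}\big],$$

which is positive once $t-x_r$ exceeds a bound independent of $m$. The case $t<x_1$ is symmetrical. ∎

## 3. DERIVATIVES OF HIGH ORDER

From now on window widths are measured by $\lambda=1/(4h^2)$. The mergers of high order will be found near the zeros of

$$L(\lambda,z)=\sum_l p_l\exp(-\lambda x_l^2+zx_l),\tag{4}$$

which satisfies $L_\lambda=-L_{zz}$. For $\lambda$ in a compact set the zeros lie in a fixed vertical strip. A simple zero extends to an analytic *branch* $z(\lambda)$, with $z'=L_{zz}/L_z$; see Hall *et al.* (2023) for the general theory of such motions.

Let $L^\theta$ denote (4) with $p_l$ replaced by $p_le^{i\theta_l}$, and let $\theta(T)=(Tx_1,\dots,Tx_r)$ modulo $2\pi$. Then $L(\lambda,z+iT)=L^{\theta(T)}(\lambda,z)$. By Dirichlet's approximation theorem there are sequences $T\to\pm\infty$ along which $\theta(T)\to0$.

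This has a useful consequence. Fix $\lambda$ and a vertical strip, and choose a horizontal segment across the strip that is free from zeros. Translating it by such $T$ gives segments, arbitrarily high and arbitrarily low, on which $|L|$ has a common positive lower bound. These will be called *barriers*.

**Lemma 3.** *(a) An entire solution of $F_\lambda=-F_{zz}$ for which $F=F_z=0$ along an analytic arc $z=z(\lambda)$ is identically zero. The set $E$ of complex $\lambda$ for which $L(\lambda,\cdot)$ has a multiple zero is countable.*

*(b) A branch continues analytically along any ray in the $\lambda$-plane that misses $E$.*

*(c) Along a ray on which $\operatorname{Re}\lambda\to-\infty$, all zeros satisfy $\operatorname{Re}z=(x_1+x_r)\operatorname{Re}\lambda+O(1)$. Along a ray on which $\operatorname{Re}\lambda\to+\infty$, all zeros satisfy $\log|L_z|=O(|\lambda|)$.*

*Proof.* (a) If $\partial_z^jF$ and $\partial_z^{j+1}F$ vanish on the arc, differentiation along it shows that $\partial_z^{j+2}F$ does too. Hence $F\equiv0$. The analytic set $L=L_z=0$ therefore contains no such arc. It contains no arc on which $\lambda$ is constant either, so it is discrete.

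(b) Suppose that the branch continues up to, but not including, $\lambda_1$. As $\lambda\to\lambda_1$, $L(\lambda,\cdot)$ converges uniformly on vertical strips, so the branch is eventually trapped between two barriers for $\lambda_1$. Any limit point is a simple zero of $L(\lambda_1,\cdot)$, and the implicit function theorem extends the branch.

(c) The logarithm of the modulus of the $l$th term of (4) is $-x_l^2\operatorname{Re}\lambda+x_l\operatorname{Re}z+O(1)$. As $\operatorname{Re}\lambda\to-\infty$, convexity in $x_l$ makes each interior term negligible compared with the larger extreme term. At a zero the two extreme terms must therefore balance, which is the first statement.

As $\operatorname{Re}\lambda\to+\infty$, the zeros have $\operatorname{Re}z=O(|\lambda|)$, since otherwise one extreme term dominates. So the greatest modulus $\mu$ of a term has $\log\mu=O(|\lambda|)$. By concavity, one of any three terms is $o(\mu)$. At a zero, two terms, say the $j$th and $l$th, thus have moduli asymptotic to $\mu$, and the rest are $o(\mu)$. Hence $|L_z|=|L_z-x_jL|\sim|x_l-x_j|\mu$. ∎

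For $\lambda>0$ write $z=2\lambda t+iy$ with $t$ and $y$ real, and define

$$A_j(t,y,\lambda)=\sum_lp_l(t-x_l)^j\exp\{-\lambda(t-x_l)^2-iy(t-x_l)\}.$$

Then $A_0=e^{-\lambda t^2-iyt}L$, and at a simple zero $A_1=-e^{-\lambda t^2-iyt}L_z\ne0$. To such a zero attach the numbers

$$\rho=A_3/A_1,\qquad \gamma=-2\arg A_1-\tfrac23\lambda\operatorname{Im}\rho\pmod{2\pi}.$$

Translating the data translates $t$ and leaves $y,\rho,\gamma$ unchanged. Reflecting the data changes $(t,y,\rho,\gamma)$ to $(-t,y,\bar\rho,-\gamma)$.

At a zero, $\rho=3t^2-3tL_{zz}/L_z+L_{zzz}/L_z$. Along a branch the derivative of $\log L_z$ is $z'^2-L_{zzz}/L_z$. Therefore

$$\rho=3t^2-3tz'+z'^2-\frac{d}{d\lambda}\log L_z\{\lambda,z(\lambda)\},\qquad \gamma=2yt-2\arg L_z-\tfrac23\lambda\operatorname{Im}\rho.\tag{5}$$

The same definitions apply to $L^\theta$. A simple zero $z_*$ of $L(\lambda_*,\cdot)$, with $\lambda_*>0$, extends to a real analytic family $z(\theta,\lambda)$ of zeros of $L^\theta$. Take $T_\nu\to\infty$ with $\theta_\nu=\theta(T_\nu)\to0$. Then $z_\nu(\lambda)=z(\theta_\nu,\lambda)+iT_\nu$ is a branch of zeros of $L$ on a fixed neighbourhood of $\lambda_*$, for which

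$$t_\nu=t(\theta_\nu,\lambda),\quad y_\nu=T_\nu+y(\theta_\nu,\lambda),\quad \rho_\nu=\rho(\theta_\nu,\lambda),\quad \gamma_\nu=2T_\nu\,t(\theta_\nu,\lambda)+\gamma(\theta_\nu,\lambda).\tag{6}$$

Finally, put $\omega=\{(4m+6)\lambda\}^{1/2}$ and define the *cycloid* $C$ by $C(\alpha-\sin\alpha)=1-\cos\alpha$. This function is continuous, even and of period $2\pi$. On $(0,2\pi)$ it is analytic and strictly concave, and at each end it vanishes with infinite slope.

**Proposition.** *Let $T_\nu$ be as above, and let the order $m$ depend on $\nu$.*

*(a) Suppose that mergers $(t,\lambda)$ satisfy $\lambda\to\lambda_*$ and $\omega-T_\nu\to y_*$. Then, along a subsequence, $2\lambda t+i(\omega-T_\nu)$ tends to a zero of $L(\lambda_*,\cdot)$ with imaginary part $y_*$.*

*(b) Suppose that this limit is a simple zero $z_*$, and define $\alpha$ by $e^{i\alpha}=(-1)^{m+1}\bar A_1/A_1$, evaluated at $(t,\omega,\lambda)$. Then, along the same subsequence,*

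$$\alpha-\sin\alpha=(m+1)\pi+\gamma_\nu(\lambda)+o(1)\pmod{2\pi},\tag{7}$$

$$\omega\{\omega-y_\nu(\lambda)\}=\tfrac23\lambda^2\operatorname{Re}\rho_\nu(\lambda)-2\lambda+\lambda\,C\{(m+1)\pi+\gamma_\nu(\lambda)\}+o(1).\tag{8}$$

*(c) Conversely, let $z_*$ be a simple zero, and suppose that $\omega=y_\nu(\lambda)$ at points $\lambda=\lambda_\nu^0\to\lambda_*$. Then for large $\nu$ there are mergers with $\lambda=\lambda^0_\nu+O(T_\nu^{-2})$ and $2\lambda t+i(\omega-T_\nu)\to z_*$.*

*Proof.* Write $g=c\,e^{-\lambda x^2}\psi$, where $c$ is a non-zero real normalizing constant. By (3), $\psi''+(\omega^2-4\lambda^2x^2)\psi=0$, and $\psi$ has the parity of $m+1$. Let $\eta=i^{m+1}$. The function $\operatorname{Re}[\eta\exp\{-i\omega x+2i\lambda^2x^3/(3\omega)\}]$ has the same parity, and satisfies the equation with error $O(\omega^{-1})$ for bounded $x$. Choose $c$ so that the initial conditions agree. Variation of constants then gives a form of the classical expansion of Hermite functions (Szegő, 1975, Chapter 8):

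$$\omega\psi+i\psi'=\eta e^{-i\omega x}(\omega+\tfrac23i\lambda^2x^3)+O(\omega^{-1}).\tag{9}$$

Since $g'=c\,e^{-\lambda x^2}(\psi'-2\lambda x\psi)$, summing over the data gives, uniformly for bounded $t$,

$$W:=\frac{\omega w+iw'}{c\eta}=\omega A_0+\tfrac23i\lambda^2A_3-i\lambda\{A_1+(-1)^{m+1}\bar A_1\}+O(\omega^{-1}),$$

where the $A_j$ are evaluated at $(t,\omega,\lambda)$. The mergers are the zeros of $W$. By Lemma 2 their positions are bounded, and so at a merger

$$L^{\theta_\nu}\{\lambda,2\lambda t+i(\omega-T_\nu)\}=O(\omega^{-1}).$$

This proves (a). It also shows that in case (b) the variable

$$\xi=\omega\{2\lambda t+i\omega-z_\nu(\lambda)\}$$

is bounded. Its real and imaginary parts are $2\lambda\omega(t-t_\nu)$ and $\omega(\omega-y_\nu)$.

For bounded $\xi$, whether or not at a merger, expansion of $L$ about $z_\nu$ shows that $|A_1|$ is bounded away from zero, that $\omega A_0=-\xi A_1+o(1)$ and that $A_3/A_1=\rho_\nu+o(1)$. Hence

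$$W/A_1=-\xi+\tfrac23i\lambda^2\rho_\nu-i\lambda(1+e^{i\alpha})+o(1).\tag{10}$$

Moreover $2\omega t=2y_\nu t_\nu+\lambda^{-1}\operatorname{Re}\xi+o(1)$, so by (5)

$$\alpha=(m+1)\pi+\gamma_\nu+\tfrac23\lambda\operatorname{Im}\rho_\nu+\lambda^{-1}\operatorname{Re}\xi+o(1)\pmod{2\pi}.$$

At a merger, the real part of (10) gives $\lambda^{-1}\operatorname{Re}\xi=-\frac23\lambda\operatorname{Im}\rho_\nu+\sin\alpha+o(1)$, and (7) follows. The imaginary part, with (7) and the uniform continuity of $C$, gives (8).

For (c), note that $\operatorname{Im}\xi$ vanishes at $\lambda_\nu^0$. Within $O(T_\nu^{-2})$ of that point its derivative in $\lambda$ is asymptotic to $T_\nu^2/(2\lambda_*)$. So $\xi$ serves as a coordinate, in place of $(t,\lambda)$, on any fixed disc $|\xi|\le D$. By (10), if $D$ is large enough, the continuous map $\xi\mapsto\xi+W/A_1$ sends this disc into itself for all large $\nu$. Brouwer's theorem gives a fixed point, which is a merger. ∎

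## 4. RECOVERING THE SAMPLE

To first order, the critical widths reveal the imaginary part $y$ of a branch. The correction (8) reveals three more things. The length of the arches of the cycloid gives the speed $|dt/d\lambda|$, their level gives $\operatorname{Re}\rho$, and their phase gives information about $\gamma$. These will be shown to fix the Cauchy data of $L$ along the branch. The use of Cauchy data on a curve of zeros is familiar in scale-space theory; compare Hummel and Moniot (1989).

*Proof of Theorem 1.* Let $J$ be the interval of $\lambda$ corresponding to $I$. Let $\theta(T)$ now have $r+\tilde r$ coordinates, one for each distinct value in each sample. The closure $\mathbb T$ of $\{\theta(T):T\in\mathbb R\}$ is a torus.

*Step 1: matching the imaginary parts.* Take $\lambda_*\in J$, a simple zero $z_*$ of $L(\lambda_*,\cdot)$, a sequence $T_\nu\to\infty$ with $\theta_\nu\to0$, and a real number $\kappa$. The equation $\omega=y_\nu(\lambda)$ reads

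$$4m+6=y_\nu(\lambda)^2/\lambda .$$

Near $\lambda_*$ the right side is of order $T_\nu^2$, and its derivative is negative and of order $T_\nu^2$. The gaps in $M$ at this height are $o(T_\nu)$. We may therefore choose $m\in M$ so that there is a solution

$$\lambda_\nu^0=\lambda_*+\{\kappa+o(1)\}/T_\nu.$$

Part (c) of the Proposition gives a merger for the first sample at $\lambda_\nu=\lambda_\nu^0+O(T_\nu^{-2})$. By Lemma 1 and the hypothesis, the second sample has a merger of the same order at

$$\tilde\lambda_\nu=\lambda_\nu+o(T_\nu^{-2}).\tag{11}$$

By part (a), a subsequence of these mergers is associated with a zero of $\tilde L(\lambda_*,\cdot)$ having the same imaginary part as $z_*$. The roles of the samples can be exchanged. So, for $\lambda\in J\setminus(E\cup\tilde E)$, the zeros of $L$ and $\tilde L$ have the same set of imaginary parts.

*Step 2: stationary branches.* Suppose that, for both samples, $t$ is constant on every branch over every subinterval of $J$. On such a branch $\bar z(\lambda)=4t\lambda-z(\lambda)$ is also a zero. Continue the identity $L\{\lambda,4t\lambda-z(\lambda)\}=0$ along a ray that misses $E$ and on which $\operatorname{Re}\lambda\to-\infty$. Lemma 3(c), applied to both zeros, gives $t=\frac12(x_1+x_r)$.

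Translate each sample to have midrange zero, and fix $\lambda\in J\setminus(E\cup\tilde E)$. The zeros of $L$ and $\tilde L$ are now simple and purely imaginary, and by Step 1 they coincide. Hadamard's factorization theorem gives $L=e^{a+bz}\tilde L$. Comparing exponents, $b=0$ because the midranges agree. The empirical distributions are then proportional, and hence equal.

*Step 3: a moving branch.* In the remaining case we may suppose that $L(\lambda_0,\cdot)$ has a zero at which $t_\lambda=\partial t/\partial\lambda\ne0$, for some $\lambda_0\in J\setminus(E\cup\tilde E)$. Extend it to a family $z(\theta,\lambda)$. Extend the finitely many zeros of $\tilde L(\lambda_0,\cdot)$ with the same imaginary part to families $\tilde z^j(\theta,\lambda)$. On a small connected neighbourhood of $(0,\lambda_0)$ in $\mathbb T\times J$, all these zeros are simple and $t_\lambda\ne0$. Also, by compactness, every zero of $\tilde L^\theta(\lambda,\cdot)$ with imaginary part $y(\theta,\lambda)$ is one of the $\tilde z^j(\theta,\lambda)$.

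The functions $\tilde y^j-y$ and $\tilde t^j_\lambda\pm t_\lambda$ are real analytic. The neighbourhood therefore contains a product $V\times K$, of an open ball and an open interval, on which

> each of these functions is either identically zero or nowhere zero. (∗)

The ball $V$ contains some $\theta(T_0)$. On adding $iT_0$ to all the zeros and translating $V$, we may assume that $0\in V$.

Call $(j,\sigma)$, where $\sigma=\pm1$, *admissible* if $\tilde y^j\equiv y$ and $\tilde t^j_\lambda\equiv\sigma t_\lambda$. For such a pair, $\tilde t^j-\sigma t=c_{j\sigma}(\theta)$ does not depend on $\lambda$. Fix $T_\nu\to\infty$ such that $\theta_\nu\to0$ and such that, for every admissible pair, $2T_\nu c_{j\sigma}(\theta_\nu)$ has a limit $b_{j\sigma}$ modulo $2\pi$.

Now fix $\lambda\in K$. Pass to a subsequence along which $\gamma_\nu(\lambda)$ and all the $\tilde\gamma^j_\nu(\lambda)$ have limits $\gamma_\infty$ and $\tilde\gamma^j_\infty$ modulo $2\pi$. For each real $\kappa$, carry out Step 1 with $\lambda_*=\lambda$ and $z_*=z(0,\lambda)$. Along a further subsequence, $m+1$ has a fixed parity $e\in\{0,1\}$, and the mergers of the second sample are associated with a fixed $\tilde z^j(0,\lambda)$.

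For this $j$ we have $\tilde y^j(0,\lambda)=y(0,\lambda)$, so by (∗) $\tilde y^j_\nu$ and $y_\nu$ are the same function. In view of (11), the left sides of (8) for the two samples differ by $o(1)$. By (6), $\gamma_\nu(\lambda_\nu)\to\gamma_\infty+2\kappa t_\lambda$, and similarly for the second sample. Hence

$$\tfrac23\lambda\operatorname{Re}\rho+C(e\pi+\gamma_\infty+2\kappa t_\lambda)=\tfrac23\lambda\operatorname{Re}\tilde\rho^j+C(e\pi+\tilde\gamma^j_\infty+2\kappa\tilde t^j_\lambda),\tag{12}$$

where $\rho,\tilde\rho^j,t_\lambda,\tilde t^j_\lambda$ are evaluated at $(0,\lambda)$.

Every $\kappa$ satisfies (12) for one of finitely many pairs $(e,j)$. By continuity, some pair satisfies it on an interval. The left side is not constant there, so $\tilde t^j_\lambda\neq0$. By analyticity the identity persists in each direction until one side reaches a cusp, and the infinite slope shows that the other side has a cusp at the same point. The two sides thus have a whole arch in common. Comparing its length, level and end points gives, for some $\sigma=\pm1$,

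$$\tilde t^j_\lambda=\sigma t_\lambda,\qquad \operatorname{Re}\tilde\rho^j=\operatorname{Re}\rho,\qquad \tilde\gamma^j_\infty=\sigma\gamma_\infty\pmod{2\pi}.$$

By (∗) the pair $(j,\sigma)$ is admissible. By (6), the last relation then says that

$$\tilde\gamma^j(0,\lambda)-\sigma\gamma(0,\lambda)=-b_{j\sigma}\pmod{2\pi}.$$

One pair $(j,\sigma)$ occurs for uncountably many $\lambda$. By analyticity, its relations for $\rho$ and $\gamma$ at $\theta=0$ hold throughout $K$. Apply the map $x\mapsto\sigma\{x-c_{j\sigma}(0)\}$ to the second sample. We have then found a branch $z(\lambda)$, $\lambda\in K$, common to $L$ and $\tilde L$, along which

$$\operatorname{Re}\rho=\operatorname{Re}\tilde\rho,\qquad \gamma-\tilde\gamma\ \text{ is constant}.\tag{13}$$

*Step 4: the Cauchy data.* Let $\Delta(\lambda)=\log(L_z/\tilde L_z)$ along this branch. By (5), $\rho-\tilde\rho=-\Delta'$. So (13) says that $\operatorname{Re}\Delta$ and $\frac23\lambda\operatorname{Im}\Delta'-2\operatorname{Im}\Delta$ are constant. Solving,

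$$L_z=b\exp(ia\lambda^3)\,\tilde L_z\tag{14}$$

along the branch, for a real constant $a$ and a complex constant $b\ne0$.

Continue the branch from a point of $K$ along a ray that misses $E$ and makes an angle in $(0,\pi/3)$ with the positive real axis. Both (14) and $\tilde L=0$ persist. By Lemma 3(c), $a\operatorname{Im}\lambda^3=O(|\lambda|)$, and so $a=0$. Now $L-b\tilde L$ and its $z$-derivative vanish along the branch, and Lemma 3(a) gives $L\equiv b\tilde L$. The two empirical distributions are therefore equal. ∎

*Proof of Theorem 2.* Let $X=(x_1,\dots,x_n)$ be the ordered sample, with $n\ge2$. Suppose that for each $\nu$ there is an ordered sample $X^\nu$ of size $n$, not congruent to $X$, with the same sets $H_0,\dots,H_\nu$. Translate it so that its least member is $x_1$.

If a sample has a gap of length $d$, then $\hat f\le\phi_h(d/2)$ at the middle of the gap and $\hat f\ge\phi_h(0)/n$ at its ends. It follows that $d\le(8\log n)^{1/2}\max H_0$. The $X^\nu$ are thus bounded, and we may assume that they converge.

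Limits of mergers are mergers. With Lemma 1 and the finiteness of $H_m$, this shows that the limiting sample has the same critical widths as $X$ for every $m$. By Theorem 1 it is congruent to $X$. After reflecting and translating if necessary, and passing to a subsequence,

$$X^\nu=X+\varepsilon_\nu\{v+o(1)\},\qquad \varepsilon_\nu\to0,\quad \varepsilon_\nu>0,\quad \|v\|=1,\quad v_1=0.$$

Let $(t_0,h_0)$ be any merger for $X$, of any order $m$. By Lemma 1 it is a limit of mergers $(s_\nu,h_\nu)$ for $X^\nu$. Eventually $h_\nu$ lies in the finite set $H_m$, and so $h_\nu=h_0$. At this width the function $w$ for $X^\nu$ is $w-\varepsilon_\nu u+o(\varepsilon_\nu)$, locally in $C^1$, where

$$u(t)=\sum_lp_lv_l\,g'(t-x_l).$$

Hence $w'(s_\nu)=O(\varepsilon_\nu)$. Since $w$ is analytic and vanishes at $t_0$, we have $w(s_\nu)=O\{|s_\nu-t_0|\,|w'(s_\nu)|\}=o(\varepsilon_\nu)$. It follows that $u(t_0)=0$. Thus $u$ vanishes at every merger for $X$.

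Fix a positive $\lambda_*\notin E$ and a zero $z_*$ of $L(\lambda_*,\cdot)$, and put

$$P(z)=\sum_lp_lv_l\exp(-\lambda_*x_l^2+zx_l),\qquad Q=-P(z_*)/L_z(\lambda_*,z_*).$$

Part (c) of the Proposition provides mergers associated with $z_*$ for two consecutive orders, at values of $\lambda$ that differ by $O(T_\nu^{-2})$. Their values of $\gamma_\nu$ differ by $o(1)$. By (7), along a subsequence their angles $\alpha$ have limits $\alpha_1$ and $\alpha_2$ that are distinct modulo $2\pi$.

By (9), the equation $u=0$ at these mergers gives $\operatorname{Im}(\eta A_1Q)\to0$. By the definition of $\alpha$, $\eta A_1=\pm|A_1|e^{-i\alpha/2}$. Therefore $\operatorname{Im}(e^{-i\alpha_1/2}Q)=\operatorname{Im}(e^{-i\alpha_2/2}Q)=0$, and so $Q=0$.

Thus $P$ vanishes at all the zeros of $L(\lambda_*,\cdot)$, which are simple, and $P/L$ is entire. It is bounded outside a vertical strip. It is uniformly bounded on the barriers, and hence inside the strip by the maximum principle. So it is constant, and letting $\operatorname{Re}z\to-\infty$ shows that the constant is $v_1=0$. This gives $v=0$, a contradiction. ∎

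## 5. AN EXAMPLE

Consider the samples $(0,0,1,1)$ and $(0,0,0,1)$, which are not congruent. For each of them $L=p_1+p_2e^{z-\lambda}$, whose zeros

$$z=\lambda+\log(p_1/p_2)+(2j+1)\pi i,\qquad j\in\mathbb Z,$$

are all simple, with imaginary parts that do not depend on the weights.

Apply the Proposition with the $T_\nu$ multiples of $2\pi$. Any sequence of critical widths in $I$, with $m\to\infty$, has a subsequence to which parts (a) and (b) apply. So each such width, for either sample, has $\lambda$ within $O(1/m)$ of one of the numbers $(2j+1)^2\pi^2/(4m+6)$. By part (c), the other sample has a critical width within $O(1/m)$ of the same number. Hence $\delta_m=O(1/m)$ for every $I$, and the condition $\delta_m=o(1/m)$ in Theorem 1 cannot be relaxed to $O(1/m)$.

The example also shows that the modes alone do not suffice. For each sample $H_0$ is a single point, and rescaling one sample makes the two points coincide.

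The theorems concern identifiability, and the proofs give neither a practical method of reconstruction nor a bound for $m_0$. It is not known to the author whether Theorem 1 holds for every infinite set $M$, or whether $m_0$ in Theorem 2 can be chosen independently of the sample.
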